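\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\pagestyle{plain}

\title{Private Contiguous-Block Streaming\\ with a Limited Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants to play $D$ consecutive messages, one per time slot, from a sequence replicated on $N\geq 2$ non-colluding servers. No server may learn which of $E$ consecutive starting positions was chosen. The queries do not depend on the data, and between slots the user can keep only $B$ messages' worth of data. We study the capacity of this problem as $D\to\infty$ with $E$ fixed. The known rate-optimal scheme for private contiguous-block retrieval has rate tending to one, but playing its output in order takes a buffer of $E-1$ messages. We prove that the capacity equals one if and only if $B\geq (E-1)/N$. The converse covers nonlinear schemes, and the threshold is attained over every finite field with $N$ subpackets per message. Below the threshold, let $\kappa=1/N-B/(E-1)$. We show that the capacity is exactly $1/(1+\kappa)$ when $B$ is at least a fraction $(E-2)/(N+E-2)$ of the threshold. For smaller buffers it lies between $1-\kappa$ and $1/(1+\kappa)$, which determines it within a factor $1-1/N^{2}$.
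\end{abstract}

\section{Introduction}
This paper asks how much memory a user needs in order to play a privately retrieved block in order. We call this the \emph{Private Contiguous-Block Streaming (PCBS)} problem. Each of $N$ non-colluding servers holds the same $K$ messages. The user picks one of the $E=K-D+1$ blocks of $D$ consecutive messages and conceals the choice from every server. The answers arrive over $D$ time slots. The $t$-th message of the block must be output in slot $t$, and the data carried from one slot to the next must fit in a buffer of $B$ messages.

A typical instance is a viewer who joins a long recording at a secret time shift. The session is much longer than the range of possible shifts, and the device cannot hold the whole session. We therefore concentrate on fixed $E$ and large $D$.

PCBS is a variant of Private Information Retrieval (PIR)~\cite{CGKS,SJ17,BU18}. Without the buffer limit it is the Private Contiguous-Block Retrieval (PCBR) problem of Issa and Heidarzadeh~\cite{PCBR}. They motivated PCBR by streaming and found its optimal rate, using the converse of~\cite{PSSR}. For $D\geq K/2$, the optimal download is $D+(E-1)/N$ messages. Their model has no decoding order and no memory limit. Two other lines of work are related. In private streaming with convolutional codes~\cite{HFWH}, the secret is the identity of the file, and coding across slots protects against errors and erasures. In cache-aided PIR~\cite{Tandon,WBU}, the user's memory is filled free of charge before a single retrieval. In PCBS the buffer starts empty and must be replenished from answers that count toward the download.

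Existing schemes give two operating points. The scheme of~\cite{PCBR} sends the messages common to all blocks uncoded. Its rate tends to one, but a user who starts at the first position receives these messages $E-1$ slots early and must store them. Alternatively, the user can run the scheme of~\cite{SJ17} in every slot on the $E$ messages that might be due. This needs no buffer, but its rate is close to $1-1/N$ when $E$ is large.

We show that rate one is attainable exactly when $B\geq (E-1)/N$, so that $N$ servers cut the required memory by a factor of $N$. The reason is that the interference which a PIR scheme discards in one slot involves messages that the user will want later. A small amount of state suffices to make all of it useful. We also find the exact capacity on an interval of buffer sizes below this threshold, and we determine it within a factor $1-1/N^2$ for every buffer size.

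Our constructions build on three earlier ones. The full-rate scheme slides the query of Tian, Sun, and Chen~\cite{TSC} along the sequence, with their dummy subpacket replaced by a real one. For smaller buffers we use the index and sign pattern of Sun and Jafar's private computation scheme~\cite{SJ19}, and we omit its first rounds in the way that Wei, Banawan, and Ulukus~\cite{WBU} omit those of~\cite{SJ17}. What is new is the use of these patterns across time. Applied to shifts of a single sequence, they create linear relations between different slots, and these let a small buffer regenerate itself indefinitely.

\section{Problem Setup}
We write $[i:j]$ for $\{i,\dots,j\}$, which is empty if $j<i$. We fix a prime power $q$ and take entropies to base $q$. The standard bilinear form on $\mathbb{F}_q^L$ is denoted by $u\cdot x$.

The messages $X_1,\dots,X_K$ are independent and uniform on $\mathbb{F}_q^L$, and each of $N\geq 2$ servers stores all of them. We assume $E\geq 2$ and put
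\[
e\coloneqq E-1=K-D .
\]
The user has a secret \emph{offset} $\tau\in[0:e]$ and wants $X_{\tau+1},\dots,X_{\tau+D}$, in this order.

The user draws private randomness $G$, independent of the offset and the messages, and sends server $n$ a query $Q_n$ that is a function of $(\tau,G)$. As in~\cite{PCBR}, queries thus do not depend on the data. In slot $t\in[1:D]$, server $n$ returns an answer $A_{n,t}$, a function of $Q_n$ and the messages. For a set $J$ of slots, $A_{n,J}$ denotes the answers of server $n$ in these slots, and $A_J$ denotes those of all servers.

Let $Z_t$ be the content of the buffer after slot $t$, with $Z_0$ empty. A \emph{PCBS scheme with buffer $B$} satisfies three conditions.
\begin{itemize}
\item \emph{Correctness:} for each $t$, both $X_{t+\tau}$ and $Z_t$ are functions of $(\tau,G,Z_{t-1},A_{\{t\}})$.
\item \emph{Buffer size:} each $Z_t$ takes at most $q^{BL}$ values.
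\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ is the same for all $\tau$.
\end{itemize}
The privacy condition is equivalent to that of~\cite{PCBR}. A message that has been played is lost unless it is kept in the buffer. Computation within a slot is unrestricted, and $G$ is not charged to the buffer. In our schemes the size of $G$ does not depend on $D$, and it stays the same if every symbol is replaced by a long vector of symbols.

The \emph{download} of a scheme, measured in messages, is
\[
\Delta\coloneqq\frac1L\sum_{n=1}^N\sum_{t=1}^D H(A_{n,t}\mid Q_n),
\]
so data sent in two slots is paid for twice. By privacy, $\Delta$ does not depend on $\tau$. The \emph{rate} is $D/\Delta$, which is at most one by correctness. For fixed $N$ and $E$, the \emph{capacity} is
\[
C(B)\coloneqq\liminf_{D\to\infty}\ \sup\ D/\Delta ,
\]
where the supremum is over all $L$ and all schemes with buffer $B$, linear or not. All our bounds also hold with $\limsup$ in place of $\liminf$.

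We seek (i) the least $B$ for which $C(B)=1$, and (ii) the value of $C(B)$ for smaller buffers.

\section{Main Results}
Throughout, we use the notation
\[
\kappa\coloneqq\max\Big\{0,\frac1N-\frac Be\Big\},\qquad c_f\coloneqq\sum_{i=0}^{f-1}N^{-i}.
\]

\begin{theorem}\label{thm:threshold}
For all $N\geq2$ and $E\geq 2$, we have $C(B)=1$ if and only if $B\geq e/N$. For finite $D$, the following hold.
\begin{itemize}
\item[(i)] For every $D$ and $q$, there is a linear scheme with $L=N$, buffer $e/N$, and
\[
\Delta\leq D+\lceil e/(N-1)\rceil .
\]
In every slot after the first, each server sends a single sum of $E$ subpackets.
\item[(ii)] If $D=Pe$ for an integer $P\geq1$, every scheme with buffer $B$ has
\begin{equation}\label{eq:finite}
\Delta\geq D+\frac eN+(P-1)\Big(\frac eN-B\Big).
\end{equation}
\end{itemize}
\end{theorem}

The first two terms of~\eqref{eq:finite} are the optimal PCBR download of~\cite{PCBR}. The last term says that any shortfall in the buffer is paid for again every $e$ slots. The next theorem shows that this charge is asymptotically exact on an interval of buffer sizes.

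\begin{theorem}\label{thm:capacity}
For all $N\geq 2$ and $E\geq 2$,
\begin{equation}\label{eq:exact}
C(B)=\frac1{1+\kappa}\quad\text{if}\quad B\geq\frac eN\cdot\frac{e-1}{N+e-1}.
\end{equation}
Moreover, for every $B\geq0$,
\begin{equation}\label{eq:gap}
1-\kappa\leq C(B)\leq\frac1{1+\kappa}.
\end{equation}
\end{theorem}

The ratio of the two bounds in~\eqref{eq:gap} is $1-\kappa^2\geq 1-1/N^2$. We derive Theorem~\ref{thm:capacity} from two finer bounds. For $k\in[0:e]$, let
\[
m_k\coloneqq\sum_{r=0}^k\binom e{k-r}(N-1)^r,\qquad m_{-1}\coloneqq0,
\]
\begin{equation}\label{eq:corners}
B_k\coloneqq\frac{e}{Nm_k}\binom{e-1}k,\qquad \beta_k\coloneqq1+\frac{m_{k-1}}{m_k}.
\end{equation}

\begin{theorem}\label{thm:bounds}
For all $N\geq2$, $E\geq2$, and $B\geq0$,
\begin{equation}\label{eq:lower}
\frac1{C(B)}\geq\max_{d\in[1:e]}\Big\{\Big(1-\frac Bd\Big)c_{\lfloor e/d\rfloor}+N^{-\lfloor e/d\rfloor}\Big\}.
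\end{equation}
For every probability vector $(\lambda_0,\dots,\lambda_e)$ with $\sum_k\lambda_kB_k\leq B$,
\begin{equation}\label{eq:upper}
\frac1{C(B)}\leq\sum_{k=0}^e\lambda_k\beta_k .
\end{equation}
\end{theorem}

The schemes behind~\eqref{eq:upper} are linear, have zero error, and work over any finite field. Unlike the scheme of Theorem~\ref{thm:threshold}, they reach their rates only as $L\to\infty$, and with small probability one server sends a longer answer.

\begin{remark}\label{rem:old}
Suppose $D\geq2e$. The scheme of~\cite{PCBR} sends each subpacket of $X_{e+1},\dots,X_{2e}$ once, uncoded. For $\tau=e$ these subpackets are due by slot $e$, so by privacy they are sent by slot $e$ for $\tau=0$ as well. That user has played none of them yet. Hence every scheduling of this scheme needs $B\geq e$, which is $N$ times the optimum. Memory sharing between it and slot-by-slot PIR downloads $1+(c_E-1)(1-B/e)$ messages per slot in the limit. At $B=e/N$ this is $1+(1-N^{-e})/N$, whereas Theorem~\ref{thm:threshold} gives $1$.
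\end{remark}

\begin{remark}
The range in~\eqref{eq:exact} covers a fraction $N/(N+E-2)$ of the interval $[0,e/N]$. This is the whole interval when $E=2$, and most of it when $N\gg E$. Theorem~\ref{thm:bounds} is also tight at $B=0$, where $d=1$ and $k=e$ both give the capacity $1/c_E$ of~\cite{SJ17}. We do not determine $C(B)$ exactly for $0<B<B_1$.
\end{remark}

\section{Converse Proofs}
All of our converse statements come from the following inequality.

\begin{lemma}\label{lem:converse}
Let $d\in[1:e]$ with $d\leq D$, and put $f=\lfloor e/d\rfloor$ and $P=\lfloor D/d\rfloor$. Every scheme with buffer $B$ satisfies
\[
\Delta\geq\big(Pd-(P-1)B\big)c_f+Pd\,N^{-f}.
\]
\end{lemma}

\subsection{Lower Bounding the Download}
To prove Lemma~\ref{lem:converse}, we cut time into periods of $d$ slots and pass through the offsets $0,d,\dots,fd$. For all but the last offset we apply the recursion of~\cite{SJ17} within each period, with a correction for the user's memory as in~\cite{WBU}. For the last offset we telescope over the periods, which avoids that correction.

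Fix $\tau$. Since $G$ is independent of the messages and affects $A_{n,J}$ only through $Q_n$, we have
\begin{equation}\label{eq:switch}
H(A_{n,J}\mid X_{[1:j]},G)=H(A_{n,J}\mid X_{[1:j]},Q_n),
\end{equation}
where $X_{[1:j]}=(X_1,\dots,X_j)$. By privacy, the right side does not depend on $\tau$. Let $J_p=[(p-1)d+1:pd]$, and for $i\in[0:f]$ define
\[
g_i\coloneqq\sum_{p=1}^P\sum_{n=1}^NH\big(A_{n,J_p}\mid X_{[1:(p+i-1)d]},G\big).
\]
By~\eqref{eq:switch}, each $g_i$ can be evaluated under any offset. Also, $L\Delta\geq g_0$.

Fix $i\in[0:f]$, take $\tau=id\leq e$, and put $V_p=(X_{[1:(p+i-1)d]},G)$. Then $V_{p+1}$ consists of $V_p$ and the $d$ messages played during $J_p$, and these messages are independent of $V_p$.

First let $i<f$, and write $Z=Z_{(p-1)d}$. Given $G$, the pair $(Z,A_{J_p})$ determines the messages played during $J_p$. Therefore
\begin{align*}
H(Z)+\sum_nH(A_{n,J_p}\mid V_p)&\geq H(Z,A_{J_p}\mid V_p)\\
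&=dL+H(Z,A_{J_p}\mid V_{p+1})\\
&\geq dL+\frac1N\sum_nH(A_{n,J_p}\mid V_{p+1}).
\end{align*}
Here $H(Z)=0$ for $p=1$, and $H(Z)\leq BL$ otherwise. Summing over $p$ gives
\begin{equation}\label{eq:step}
g_i\geq\big(Pd-(P-1)B\big)L+g_{i+1}/N .
\end{equation}

Now let $i=f$, and put $\Phi_p=H(A_{[1:pd]}\mid V_{p+1})$, with $\Phi_0=0$. Given $G$, the answers $A_{[1:pd]}$ determine the messages played during $J_p$. Therefore
\[
\Phi_{p-1}+\sum_nH(A_{n,J_p}\mid V_p)\geq H(A_{[1:pd]}\mid V_p)=dL+\Phi_p .
\]
Summing over $p$ gives $g_f\geq PdL+\Phi_P\geq PdL$. Combining this with~\eqref{eq:step} for $i=f-1,\dots,0$ proves the lemma.

\subsection{Upper Bounding the Capacity}
Taking $d=e$ and $D=Pe$ in Lemma~\ref{lem:converse} gives~\eqref{eq:finite}. Dividing the inequality of the lemma by $D$ and letting $D\to\infty$ gives~\eqref{eq:lower}. The term $d=e$ of~\eqref{eq:lower}, together with $C(B)\leq1$, gives $C(B)\leq1/(1+\kappa)$. In particular, $C(B)<1$ when $B<e/N$.

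\section{Achievability Proofs}
We describe one scheme for $B\geq e/N$ and one for $B<e/N$, and then verify their rates, correctness, and privacy.

A \emph{form} is a linear function $F=\sum_iv_i\cdot X_i$ of the messages. We write $F^{\leq j}$ and $F^{>j}$ for the parts of this sum with $i\leq j$ and $i>j$, respectively. We set $X_i=0$ for $i\notin[1:K]$.

Each scheme specifies forms whose values the user holds after slot $t$. The values for $t=0$ involve only $X_1,\dots,X_e$. They are fetched at the beginning of slot~1 by the following standard \emph{start-up} procedure~\cite{CGKS,SRR}. The list of required forms is padded with zero forms to a fixed length and split into groups of $N-1$. For each group $F_1,\dots,F_{N-1}$, the user draws a fresh uniformly random form $R$ in $X_1,\dots,X_e$. It requests $R+F_n$ from each server $n<N$ and $R$ from server $N$, and subtracts. Fetching $\mu$ values in this way costs $N\lceil \mu/(N-1)\rceil$ symbols.

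\subsection{Achievable Scheme for $B\geq e/N$}
Let $L=N$, and denote the symbols of $X_i$ by $X_i[\sigma]$, $\sigma\in\mathbb{Z}_N$. The user draws $(\sigma_0,\dots,\sigma_e)$ uniformly from $\mathbb{Z}_N^{E}$ and sends it to server $n$ with $\sigma_\tau$ replaced by $\sigma_\tau+n$. A server that receives $(\sigma'_0,\dots,\sigma'_e)$ returns $\sum_{i=0}^eX_{t+i}[\sigma'_i]$ in slot $t$. Thus server $n$ returns
\begin{equation}\label{eq:simple}
X_{t+\tau}[\sigma_\tau+n]+I_t,\qquad I_t\coloneqq\sum_{i\in[0:e]\setminus\{\tau\}}X_{t+i}[\sigma_i].
\end{equation}
We define $I_s$ by the same formula for every integer $s$. After slot $t$, the buffer holds the $e$ symbols
\begin{equation}\label{eq:simplestate}
\begin{aligned}
&I_s^{>t+\tau}&&\text{for } t+\tau-e<s\leq t,\\
&I_s^{\leq t+\tau}&&\text{for } t<s\leq t+\tau .
\end{aligned}
\end{equation}
The first line is the part of past interference that lies ahead of the playback position. The second is the part of future interference that lies at or behind it.

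\subsection{Achievable Scheme for $B<e/N$}
Let $\Omega=[0:e]$ and $\Omega_\tau=\Omega\setminus\{\tau\}$. An \emph{array of order $r$} on a set $\Gamma\subseteq\Omega$ is a map $u:\Gamma^r\to\mathbb{F}_q^L$ that vanishes when two arguments are equal and changes sign when two arguments are exchanged. We identify a subset of $\Gamma$ with its increasing tuple. An array is specified by one arbitrary vector for each $r$-subset of $\Gamma$. In particular, an array of order $0$ is a single vector. For $r\geq1$, an integer $t$, and $S\in\Gamma^{r-1}$, define the form
\[
\langle u\rangle_t(S)\coloneqq\sum_{i\in\Gamma}u(i,S)\cdot X_{t+i}.
\]

The scheme is assembled from \emph{components}, each of some type $k\in[0:e]$. We first describe a single component.

\emph{Queries.} A \emph{word} is a sequence $w$ of server indices, of length $|w|\leq k+1$, in which adjacent entries differ. For every word $w$, the user draws an independent uniform array $p_w$ of order $k+1-|w|$ on $\Omega_\tau$. We write $b$ for the array of the empty word and $p_n$ for that of the one-letter word $n$.

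For a nonempty word $w$, let $w^-$ be $w$ without its last entry. Let $u_w$ be the unique array of order $k+2-|w|$ on $\Omega$ that agrees with $p_{w^-}$ on $\Omega_\tau$ and satisfies
\[
u_w(\tau,S)=p_w(S)\quad\text{for all tuples $S$ in }\Omega_\tau .
\]
Server $n$ receives the arrays $u_w$ for all words $w$ that end in $n$, in a fixed order.

\emph{Answers.} In slot $t$, for each of its arrays $u_w$, the server returns $\langle u_w\rangle_t(S)$ for all $S\subseteq\Omega$ with $|S|=k+1-|w|$.

\emph{Buffer.} For an integer $s$ and a $k$-subset $S\subseteq\Omega_\tau$, let $I_s(S)=\langle b\rangle_s(S)$. Define two spaces of forms,
\begin{align*}
\mathcal H_t&\coloneqq\operatorname{span}\{I_s(S)^{>t+\tau}:\ s\leq t,\ \text{all }S\},\\
\mathcal T_t&\coloneqq\operatorname{span}\{I_s(S)^{\leq t+\tau}:\ s>t,\ \text{all }S\}.
\end{align*}
After slot $t$, the buffer holds the values of a basis of $\mathcal H_t+\mathcal T_t$. The basis is chosen as a function of $(\tau,G,t)$.

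\emph{Decoding vectors.} List the vectors $p_w(S)$ for all nonempty words $w$ and all $S\subseteq\Omega_\tau$ with $|S|=k+1-|w|$. If $\tau<e$, then for each $k$-subset $S\subseteq\Omega_\tau$ with $e\notin S$, replace $p_1(S),\dots,p_N(S)$ in this list by
\begin{equation}\label{eq:replace}
b(e,S),\quad p_2(S)-p_1(S),\ \dots,\ p_N(S)-p_1(S).
\end{equation}
We call the resulting vectors the \emph{decoding vectors}. There are $N(N-1)^r$ words of length $r+1$, so there are $Nm_k$ decoding vectors. They are independent and uniform on $\mathbb{F}_q^L$, because different sets $S$ in~\eqref{eq:replace} use different entries of the arrays.

The full scheme runs $M_k$ independent components of type $k$, for each $k$, on the same messages. Let $M=\sum_kM_kNm_k$ be the total number of decoding vectors, and take
\[
L=M-h
\]
for an integer $0<h<M$. Let $\mathcal F$ be the event that the decoding vectors do not span $\mathbb{F}_q^L$. Each nonzero vector is orthogonal to all of them with probability $q^{-M}$, so $\Pr(\mathcal F)\leq q^{-h}$ for every offset.

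To obtain zero error, the user appends a \emph{flag} to the query of server~1. Let $y$ be the rest of that query. Let $\pi_\tau(y)$ be the conditional probability of $\mathcal F$ given $y$ under offset $\tau$, and let $\pi(y)=\max_{\tau'}\pi_{\tau'}(y)$. If $\mathcal F$ occurs, the user raises the flag. Otherwise it raises the flag with probability
\[
\frac{\pi(y)-\pi_\tau(y)}{1-\pi_\tau(y)}.
\]
For every offset, this gives
\begin{equation}\label{eq:flag}
\Pr(\text{flag raised}\mid y)=\pi(y).
\end{equation}
When the flag is raised, server~1 also sends $X_t,\dots,X_{t+e}$ in each slot $t$, and the user leaves the buffer empty.

\subsection{Proof of Achievable Rate and Buffer Size}
The first scheme stores $e$ symbols, which is $e/N$ messages. It downloads $N$ symbols per slot and $N\lceil e/(N-1)\rceil$ symbols at start-up. These are the parameters in Theorem~\ref{thm:threshold}(i). They give $C(B)=1$ for $B\geq e/N$, and hence also~\eqref{eq:upper} in that range.

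For the second scheme, the main point is that the buffer spaces have small dimension.

\begin{lemma}\label{lem:state}
In a component of type $k$, the following hold for every $t$.
\begin{itemize}
\item[(a)] If $\tau<e$ and $e\in S$, then $I_t(S)$ is a linear combination of forms $I_s(\tilde S)$ with $s<t$ and $e\notin\tilde S$.
\item[(b)] $\dim\mathcal H_t\leq(e-\tau)\binom{e-1}k$ and $\dim\mathcal T_t\leq\tau\binom{e-1}k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\geq1$, every integer $s$ and every $(k-1)$-subset $S'\subseteq\Omega_\tau$ satisfy
\begin{equation}\label{eq:koszul}
\sum_{j\in\Omega_\tau}I_{s+j}(j,S')=\sum_{i,j\in\Omega_\tau}b(i,j,S')\cdot X_{s+i+j}=0 .
\end{equation}
Indeed, the terms $(i,j)$ and $(j,i)$ involve the same message and cancel, and the terms with $i=j$ vanish. Taking $s=t-e$ and $S'=S\setminus\{e\}$, and isolating the term $j=e$, proves (a). For $k=0$, part (a) is vacuous.

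The form $I_s(S)$ involves only $X_s,\dots,X_{s+e}$. Hence only the $e-\tau$ times $s\in[t+\tau-e+1:t]$ contribute to $\mathcal H_t$, and only the $\tau$ times $s\in[t+1:t+\tau]$ contribute to $\mathcal T_t$. In particular, $\mathcal H_t=0$ if $\tau=e$, and $\mathcal T_t=0$ if $\tau=0$.

Suppose $\tau<e$. Truncation of forms is linear, so by (a) the space $\mathcal H_t$ is spanned by its generators with $e\notin S$. There are $\binom{e-1}k$ such sets $S$.

Suppose $\tau>0$. Isolating the term $j=0$ in~\eqref{eq:koszul} expresses each $I_s(S)$ with $0\in S$ through forms at later times whose sets avoid $0$. So $\mathcal T_t$ is spanned by its generators with $0\notin S$, and again there are $\binom{e-1}k$ such sets.
\end{proof}

By Lemma~\ref{lem:state}(b), a component of type $k$ stores at most $e\binom{e-1}k=Nm_kB_k$ symbols. By Pascal's rule, the number of symbols it downloads per slot is
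\[
N\sum_{r=0}^k(N-1)^r\binom{e+1}{k-r}=N(m_k+m_{k-1})=Nm_k\beta_k .
\]
We show in Section~\ref{sec:privacy} that the distribution of $y$ does not depend on $\tau$. The flag is therefore raised with probability
\[
\mathbb{E}\,\pi(y)\leq\sum_{\tau'}\mathbb{E}\,\pi_{\tau'}(y)\leq Eq^{-h}.
\]
Put $\lambda_k=M_kNm_k/M$. The full scheme then has buffer $(M/L)\sum_k\lambda_kB_k$, and
\[
\frac\Delta D\leq\frac ML\sum_k\lambda_k\beta_k+E^2q^{-h}+O(1/D),
\]
where the last term is the start-up cost.

Every rational probability vector $\lambda$ arises with arbitrarily large $M$. Letting $D$, then $M$, then $h$ tend to infinity proves~\eqref{eq:upper} for rational $\lambda$ with $\sum_k\lambda_kB_k<B$. Since $B_e=0$, it also proves~\eqref{eq:upper} for $\lambda_e=1$, which is the only admissible vector when $B=0$. When $B>0$, every admissible $\lambda$ is a limit of rational vectors satisfying the strict inequality, as one sees by moving a little weight to $k=e$. This proves~\eqref{eq:upper}.

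We now deduce the lower bounds on $C(B)$ in Theorem~\ref{thm:capacity}. From~\eqref{eq:corners}, we have $(B_0,\beta_0)=(e/N,1)$ and
\[
(B_1,\beta_1)=\Big(\frac{e(e-1)}{N(N+e-1)},\ 1+\frac1{N+e-1}\Big).
\]
Both points lie on the line $\beta=1+1/N-B/e$. Mixing them in~\eqref{eq:upper} matches the converse on $[B_1,B_0]$, which proves~\eqref{eq:exact}.

It remains to prove $C(B)\geq1-\kappa$. The case $\kappa=0$ is done. For $\kappa=1/N$ it follows from $\beta_e=c_E<N/(N-1)$. So let $0<\kappa<\theta<1/N$.

Write $C_e$ to display the dependence of the capacity on $e$. For every integer $a\geq1$,
\begin{equation}\label{eq:group}
C_e(B)\geq C_{ae}(aB).
\end{equation}
To see this, take a scheme with $aD$ slots, offsets $[0:ae]$, and buffer $aB$. Use only the offsets divisible by $a$, merge every $a$ consecutive messages into one, and merge every $a$ consecutive slots into one. The result has $D$ slots, offsets $[0:e]$, buffer $B$, and at least the same rate.

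Now evaluate~\eqref{eq:corners} with $e'=ae$ in place of $e$ and with $k=\lfloor\theta e'\rfloor$, and let $a\to\infty$. For each $r$, the ratio $\binom{e'}{k-r}/\binom{e'}k$ is at most $(\theta/(1-\theta))^r$ and tends to this value. Since $(N-1)\theta<1-\theta$, dominated convergence gives
\[
m_k\Big/\binom{e'}k\longrightarrow\frac{1-\theta}{1-N\theta}.
\]
Using $\binom{e'-1}k=(1-k/e')\binom{e'}k$ and $m_k=\binom{e'}k+(N-1)m_{k-1}$, we obtain
\[
\frac{B_k}{e'}\longrightarrow\frac1N-\theta<\frac Be,\qquad\beta_k\longrightarrow\frac1{1-\theta}.
\]
Thus $B_k\leq aB$ for large $a$, and~\eqref{eq:upper} and~\eqref{eq:group} give $C_e(B)\geq1-\theta$. Letting $\theta$ decrease to $\kappa$ proves~\eqref{eq:gap}.

\subsection{Proof of Correctness}
We use induction on $t$. Assume that the user holds the prescribed values for time $t-1$. For $t=1$ they are supplied by the start-up procedure. Put $j=t+\tau$. We show that the user recovers $X_j$ and the prescribed values for time $t$.

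\emph{The first scheme.} If $\tau=e$, then $I_t=I_t^{\leq j-1}$ is in the buffer. If $\tau<e$, the buffer contains $I_{j-e}^{>j-1}=X_j[\sigma_e]$. Subtracting this from the answer of the server $n$ with $\sigma_\tau+n=\sigma_e$ gives $I_t$. In both cases the user knows $I_t$, so the $N$ answers in~\eqref{eq:simple} yield all $N$ symbols of $X_j$.

The buffer is updated by two rules. First, for any form $F$, the differences $F^{>j-1}-F^{>j}$ and $F^{\leq j}-F^{\leq j-1}$ involve only $X_j$ and are now known. Second, $I_t$ does not involve $X_j$, so $I_t^{>j}=I_t-I_t^{\leq j-1}$. These rules express each symbol in~\eqref{eq:simplestate} through $X_j$, $I_t$, and a form that is either zero or stored at time $t-1$.

\emph{The second scheme.} If the flag is raised, $X_j$ arrives uncoded. Otherwise $\mathcal F$ has not occurred, so to recover $X_j$ it suffices to find $v\cdot X_j$ for every decoding vector $v$. Consider one component. For a nonempty word $w$ and subsets $S,S'\subseteq\Omega_\tau$ of sizes $k+1-|w|$ and $k-|w|$, the definition of $u_w$ gives
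\begin{align}
\langle u_w\rangle_t(S)&=p_w(S)\cdot X_j+\langle p_{w^-}\rangle_t(S),\label{eq:row1}\\
\langle u_w\rangle_t(\tau,S')&=-\langle p_w\rangle_t(S'),\label{eq:row2}
\end{align}
where~\eqref{eq:row2} applies when $|w|\leq k$. Up to sign, the left sides are downloaded in slot $t$.

If $|w|\geq2$, adding~\eqref{eq:row1} for $w$ to~\eqref{eq:row2} for $w^-$ gives $p_w(S)\cdot X_j$. For one-letter words,~\eqref{eq:row1} gives the values
\begin{equation}\label{eq:root}
p_n(S)\cdot X_j+I_t(S)^{\leq j-1}+I_t(S)^{>j-1},\quad n\in[1:N].
\end{equation}
The middle term lies in $\mathcal T_{t-1}$ and is known. There are three cases.
\begin{itemize}
\item If $\tau=e$, the last term is zero, so each $p_n(S)\cdot X_j$ is known.
\item If $\tau<e$ and $e\in S$, the last term lies in $\mathcal H_{t-1}$ by Lemma~\ref{lem:state}(a). Again each $p_n(S)\cdot X_j$ is known.
\item If $\tau<e$ and $e\notin S$, differences of the values~\eqref{eq:root} give $(p_n(S)-p_1(S))\cdot X_j$. Moreover, $b(e,S)\cdot X_j=I_{j-e}(S)^{>j-1}$ lies in $\mathcal H_{t-1}$, because $j-e\leq t-1$.
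\end{itemize}
This covers all decoding vectors, so the user recovers $X_j$.

It then obtains every $I_t(S)$ from~\eqref{eq:root}. The two update rules above, applied to the forms $I_s(S)$, express every generator of $\mathcal H_t$ and $\mathcal T_t$ through $X_j$, the values $I_t(S)$, and forms in $\mathcal H_{t-1}+\mathcal T_{t-1}$. This completes the induction.

\subsection{Proof of Privacy}\label{sec:privacy}
In both schemes, each start-up request seen by a server is masked by its own form $R$. These requests are therefore uniform and independent of the rest of that server's query.

In the first scheme, the rest of the query is a translate of a uniform element of $\mathbb{Z}_N^E$. It is uniform for every $\tau$.

In the second scheme, fix a component and a server $n$. The map $(p_{w^-},p_w)\mapsto u_w$ is a bijection onto the arrays of order $k+2-|w|$ on $\Omega$. As $w$ runs over the words ending in $n$, the words $w^-$ are distinct and none of them ends in $n$. Hence no array $p_w$ is used twice in the query of server $n$. The arrays that this server receives are thus independent and uniform, and their number and orders do not depend on $\tau$. Different components are independent. Finally, by~\eqref{eq:flag}, the conditional distribution of the flag given the rest of the query of server~1 does not depend on $\tau$. So every query has the same distribution for all offsets.

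\section{An Illustrative Example}
Let $N=2$ and $E=3$, so that $X_t$, $X_{t+1}$, or $X_{t+2}$ is due in slot $t$. Without a buffer the capacity is $4/7$, and the scheme of~\cite{PCBR} needs $B=2$. Theorem~\ref{thm:capacity} gives
\[
C(B)=\frac2{3-B}\quad\text{for}\quad\frac13\leq B\leq1 .
\]
We illustrate the two ends of this interval.

For $B=1$, write $X_t=(x_t,y_t)$, and suppose that server~1 receives $(0,1,0)$. Whatever the offset, it returns $x_t+y_{t+1}+x_{t+2}$. Table~\ref{tab:full} lists the answer of server~2 and the buffer. For $\tau=0$, the user removes the stored $x_t$ from the first answer to get $y_{t+1}+x_{t+2}$. The second answer then gives $y_t$, and the stored sum $y_t+x_{t+1}$ gives $x_{t+1}$. The user plays $(x_t,y_t)$ and keeps $x_{t+1}$ and $y_{t+1}+x_{t+2}$, which is the buffer required for the next slot. Two symbols were downloaded and two were played.

\begin{table}[t]
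\renewcommand{\arraystretch}{1.2}
\centering
\caption{The case $B=1$, when server 1 returns $x_t+y_{t+1}+x_{t+2}$}
\label{tab:full}
\begin{tabular}{|c|c|c|}
\hline
$\tau$ & Server 2 & Buffer before slot $t$\\
\hline\hline
$0$ & $y_t+y_{t+1}+x_{t+2}$ & $x_t,\ \ y_t+x_{t+1}$\\
$1$ & $x_t+x_{t+1}+x_{t+2}$ & $x_{t+1},\ \ x_t$\\
$2$ & $x_t+y_{t+1}+y_{t+2}$ & $x_t+y_{t+1},\ \ x_{t+1}$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{A component of type $k=1$ for $\tau=0$ (dots omitted)}
\label{tab:k1}
\begin{tabular}{|c|c|}
\hline
Server 1 & Server 2\\
\hline\hline
$-uX_{t+1}-vX_{t+2}$ & $-u'X_{t+1}-v'X_{t+2}$\\
$uX_t-bX_{t+2}$ & $u'X_t-bX_{t+2}$\\
$vX_t+bX_{t+1}$ & $v'X_t+bX_{t+1}$\\
\hline
$zX_t+u'X_{t+1}+v'X_{t+2}$ & $z'X_t+uX_{t+1}+vX_{t+2}$\\
\hline
\end{tabular}
\end{table}

For $B=1/3$, Table~\ref{tab:k1} shows a component of type $1$ with $\tau=0$. Here $b,u,v,z,u',v',z'$ are independent uniform vectors. Each server sees six independent uniform vectors in the same pattern, as it does for the other offsets. Before slot $t$, the buffer holds $b\cdot X_t$ and $b\cdot X_{t+1}$.

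The first and fourth rows give $z\cdot X_t$ and $z'\cdot X_t$. The third row and the buffer give $v\cdot X_t$ and $v'\cdot X_t$. The second row gives $(u'-u)\cdot X_t$, and $b\cdot X_t$ is already stored. Once $X_t$ has been decoded, the second row supplies $b\cdot X_{t+2}$ for the next buffer.

The component thus yields six equations on $X_t$ from eight downloaded symbols and two stored symbols. This corresponds to rate $3/4$ with buffer $1/3$, which is optimal by Theorem~\ref{thm:capacity}. With the same buffer, memory sharing between the schemes of~\cite{SJ17} and~\cite{PCBR} (Remark~\ref{rem:old}) has rate $8/13$.

\end{document}
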